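# Time-Data-Rank Tradeoffs in the Proximal-Gradient Homotopy Method for Worst-Case Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lv, Cui and Liu showed that the proximal-gradient homotopy method recovers a rank-$r$ matrix of size $d\times d$ from $m$ sub-Gaussian measurements at the linear rate $O(\sqrt{rd/m})$, through iterates of rank below $2r$. We study how far this rank bound can be lowered if it must hold for all signals. Consider any sensing operator, random or designed, with $m\le d^2/16$ and restricted singular value $\rho$. Let the regularization parameter decay with limiting ratio $q\in[100\rho,1]$. We prove that, whenever $1\le k\le cr^2d/(q^2m)$, some noiseless signal of rank at most $r$ forces iterates of rank at least $r+k$. For sub-Gaussian operators this is sharp up to a factor depending only on the sub-Gaussian norm. The case $q=1$ extends to exact minimizers of nuclear-norm regularized least squares. For $s$-sparse vectors, under the analogous assumptions, the bound is $cs^2/(q^2m)$. For Gaussian matrices it improves to the sharp order $s^2\log(en/s)/(q^2m)$.

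## I. Introduction

We consider the recovery of a sparse vector or a low-rank matrix $x^\star$ from $m$ linear measurements
$$y=Ax^\star. \tag{1}$$
Our aim is to prove lower bounds, so we take the measurements to be noiseless. A standard estimator is
$$\min_x\ \lambda\mathcal R(x)+\tfrac12\|Ax-y\|^2, \tag{2}$$
where $\mathcal R$ is the $\ell_1$-norm or the nuclear norm. The proximal-gradient homotopy method takes one step for each value in a sequence of parameters:
$$x_{t+1}=\operatorname{prox}_{\mu\lambda_t\mathcal R}\big(x_t-\mu A^T(Ax_t-y)\big). \tag{3}$$

More data make such iterations converge faster. This was quantified for projected gradient descent in [2], and for (3) with fresh measurements at each step in [3]. Lv, Cui and Liu [1] dispensed with the fresh measurements. As in the homotopy analyses [4], [5], they control the size of the iterates. A rank-$r$ signal produces iterates of rank below $2r$, and an $s$-sparse signal produces fewer than $s$ spurious coordinates. These *implicit constraints* are deterministic and hold for all signals at once.

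The size of an iterate determines its storage cost and the number of singular vectors to be computed. It is therefore natural to ask whether $2r$ can be lowered to $r+k$ with $k\ll r$, by a better schedule or by a better sensing operator.

We show that the contraction factor $q$, the number of measurements $m$ and the excess rank $k$ must satisfy
$$q^2\,m\,k\ \gtrsim\ r^2d. \tag{4}$$
This holds for every operator with $m\le d^2/16$ and every asymptotically geometric schedule whose ratio $q$ is at least 100 times the restricted singular value. Sub-Gaussian operators attain (4) up to a constant, so the implicit constraint of [1] has the optimal order at the rate proved there. For these operators and $r^2d/m\lesssim k\lesssim r$, we also prove (4) at every step of an arbitrary schedule started at zero. Parallel results hold for sparse vectors. In all our lower bounds, the signal is chosen after the operator.

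## II. Preliminaries

We identify a vector with a diagonal matrix. Sparsity then becomes rank, and the $\ell_1$-norm becomes the nuclear norm $\|\cdot\|_*$. The signal space $\mathbb V$ consists either of the diagonal $n\times n$ matrices or of all $n\times n$ matrices. Signals have rank at most $s$, and in the low-rank case $(n,s)=(d,r)$.

We write $N=\dim\mathbb V$ and $L=\log(en/s)$. The Euclidean norm is $\|\cdot\|$, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Restricted singular value).** For a step size $\mu>0$, put $E=I-\mu A^TA$ and
$$\rho=\sup\{\langle u,Ev\rangle:\ \|u\|=\|v\|=1,\ \operatorname{rank}u\le6s,\ \operatorname{rank}v\le 6s\}.$$

**Definition 2 (Forced excess).** A *run with ratio* $q\in(0,1]$ is a sequence (3), with any starting point, such that $\lambda_t>0$, $\lambda_t\to0$ and $\lambda_{t+1}/\lambda_t\to q$. The schedule may depend on $A$ and $x^\star$. Let $x^\star$ have rank at most $s$.

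- It *forces excess $k$ at ratio $q$* if every run with ratio $q$ has $\operatorname{rank}x_t\ge s+k$ for infinitely many $t$.
- It *forces excess $k$ in (2)* if, for all sufficiently small $\lambda>0$, every minimizer of (2) has rank at least $s+k$.

**Fact 1** ([1, Lemma 3], with the Gaussian complexity bounds quoted there). Let the rows of $A$ be independent, centered and isotropic, with sub-Gaussian norm at most $K$, and let $\mu=1/m$. Put $m_0=sL$ for vectors and $m_0=rd$ for matrices. If $m\ge CK^4m_0$, then $\rho\le CK^2\sqrt{m_0/m}$ with probability at least $1-2e^{-m_0}$.

Our benchmark is the following upper bound. It is the argument of [1] with the ratio left free. A bound of the same form for minimizers is due to McRae [6].

**Lemma 1 (Implicit constraint at ratio $q$).** *Let $q\in(0,1]$ with $q\ge2\rho$. Suppose $x^\star$ and $x_0$ have rank at most $s$ and $\|x_0-x^\star\|\le\Delta_0$. If $\mu\lambda_t=q^{t+1}\Delta_0/(2\sqrt s)$, then for all $t$,*
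$$\|x_t-x^\star\|\le q^t\Delta_0,\qquad \operatorname{rank}x_t\le s+4s\rho^2/q^2 .$$
*If $\rho\le1/2$, then for every $\lambda>0$ problem (2) has a minimizer of rank at most $s+4s\rho^2$.*

## III. Tradeoffs in Sparse Signals Recovery

The first result assumes no randomness.

**Theorem 1 (Arbitrary sensing matrices).** *Let $A\in\mathbb R^{m\times n}$ with $m\le n/16$, and let $100\rho\le q\le1$. For every integer*
$$1\le k\le 10^{-5}\,\frac{s^2}{q^2m},$$
*some $s$-sparse signal forces excess $k$ at ratio $q$. If $q=1$, some $s$-sparse signal forces excess $k$ in (2).*

For Gaussian matrices we gain a logarithm, and we can also treat arbitrary schedules.

**Theorem 2 (Gaussian sensing matrices).** *Let $A$ have i.i.d. standard Gaussian entries, with $n\ge Cs$, $m\ge CsL$ and $\mu=1/m$. With probability at least $1-3e^{-sL}$, the following hold.*

*(a) For $C\sqrt{sL/m}\le q\le1$, the conclusions of Theorem 1 hold for every integer $1\le k\le cs^2L/(q^2m)$.*

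*(b) For every integer $k$ with $Cs^2L/m\le k\le cs$, there is an $s$-sparse $x^\star\ne0$ with the following property. Start (3) at $x_0=0$ with any parameters $\lambda_t\ge0$. If $x_1,\dots,x_{t+1}$ each have fewer than $s+k$ nonzero entries, then*
$$\|x_{t+1}-x^\star\|\ \ge\ c\sqrt{\frac{s^2L}{km}}\ \|x_t-x^\star\|.$$

**Remark 1 (Sharpness).** Lemma 1 and Fact 1 match both parts of Theorem 2 up to absolute constants.

The factor $L$ cannot be inserted into Theorem 1. For a prime $p$, DeVore [13] constructs a $p^2\times p^3$ matrix whose unit columns have pairwise inner products in $[0,2/\sqrt m]$. With $\mu=1$ it has $\rho\le12s/\sqrt m$, and $\|Eh\|_\infty\le 2s\|h\|_\infty/\sqrt m$ for $s$-sparse $h$.

Take $q\ge4s/\sqrt m$, $x_0=0$ and $\lambda_t=q^{t+1}\|x^\star\|_\infty/2$. The usual coherence induction (cf. [14]) gives $\|E(x_t-x^\star)\|_\infty\le\lambda_t$ and $\|x_{t+1}-x^\star\|_\infty\le2\lambda_t$, with no spurious coordinate. So $m\asymp s^2/q^2$ suffices for zero excess, and Theorem 1 is sharp at $k=1$.

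**Remark 2 (Related works).** For a fixed signal, of order $s\log n$ Gaussian measurements suffice for exact support recovery [7]. For random matrices, Rauhut [10] showed that uniform recovery by thresholding or orthogonal matching pursuit needs far more. Like his argument, ours aligns the signal with the correlations of columns outside its support. Here we must also activate $k$ columns at once, and control the nonlinear iteration without randomness.

## IV. Tradeoffs in Low-Rank Matrices Recovery

For matrices, the lower bound for arbitrary operators already matches the sub-Gaussian upper bound.

**Theorem 3 (Arbitrary sensing operators).** *Let $A:\mathbb R^{d\times d}\to\mathbb R^m$ be linear with $m\le d^2/16$, and let $100\rho\le q\le1$. For every integer*
$$1\le k\le 10^{-5}\,\frac{r^2d}{q^2m},$$
*some signal of rank at most $r$ forces excess $k$ at ratio $q$. If $q=1$, some such signal forces excess $k$ in (2).*

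**Theorem 4 (Arbitrary schedules).** *Let $A$ and $\mu$ be as in Fact 1. There are $c_K,C_K>0$, depending only on $K$, such that for $C_Krd\le m\le d^2/16$ the following holds with probability at least $1-2e^{-rd}$.*

*For every integer $k$ with $C_Kr^2d/m\le k\le c_Kr$, there is a rank-$r$ signal $x^\star$ with the following property. Start (3) at $x_0=0$ with any parameters $\lambda_t\ge0$. If $x_1,\dots,x_{t+1}$ each have rank below $r+k$, then*
$$\|x_{t+1}-x^\star\|\ \ge\ \frac1{42}\sqrt{\frac{r^2d}{km}}\ \|x_t-x^\star\|.$$

**Remark 3 (Sharpness).** By Lemma 1 and Fact 1, sub-Gaussian operators achieve rate $q$ with excess at most $CK^4r^2d/(q^2m)$. Both theorems are therefore sharp for fixed $K$. At a rate $q=CK^2\sqrt{rd/m}$ of the order proved in [1], with $C$ large, an excess of $\lfloor cr/K^4\rfloor$ is unavoidable.

**Remark 4 (Rank identification).** Suppose $\rho\le1/100$. Suppose also that, for every signal of rank at most $r$, problem (2) has a minimizer of rank at most $r$ for arbitrarily small $\lambda$. Theorem 3 with $k=1$ gives
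$$m\ \ge\ c\min\{r^2d,\ d^2\}.$$
In contrast, $O(rd)$ Gaussian measurements identify the rank of a fixed signal [8], [9]. They also let singular value projection recover all signals through iterates of rank at most $r$ [15]. The extra factor $r$ is thus the price of asking the nuclear norm for a uniform guarantee.

**Remark 5 (Related works).** The closest upper bound is the rank bound of [6]. Theorem 3 shows that an excess of order $r\rho^2$ occurs whenever $\rho\asymp\sqrt{rd/m}$.

The closest lower bound we know is due to Stöger and Zhu [11]. For Gaussian operators, they observe that $\|Ex\|_{\rm op}/\|x\|_{\rm op}$ can reach order $\sqrt{r^2d/m}$ on rank-$r$ matrices. This gives one large singular value of a first-order term. For a general operator, the higher-order terms have size up to $\rho^2$, which may far exceed $\sqrt{rd/m}$. We account for them by an exact duality identity, and obtain $k$ singular values from Brouwer's theorem.

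Our limit profile at $q=1$ corresponds to the minimal-norm dual certificate used in [9], [12].

## V. Conclusion

Under the stated isometry and dimension assumptions, the implicit constraints of [1] can be tightened by more than a constant factor only at the cost of time or data. For low-rank matrices the tradeoff is $q^2mk\asymp r^2d$, and no design of the operator improves its order. For sparse vectors under Gaussian measurements it is $q^2mk\asymp s^2\log(en/s)$.

We have not determined whether designed matrices can save the logarithm when $k$ is large. For operators with $\rho\gg\sqrt{rd/m}$, non-geometric schedules and ratios below $100\rho$ also remain open.

## Appendix A: Proof of Lemma 1

We first fix notation for all the proofs. Let $S_\tau=\operatorname{prox}_{\tau\mathcal R}$ be soft thresholding of singular values. With $\tau_t=\mu\lambda_t$ and $h_t=x_t-x^\star$, the update reads
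$$x_{t+1}=S_{\tau_t}(x^\star+Eh_t),\qquad h_{t+1}=Eh_t-\tau_tz_{t+1},\quad z_{t+1}\in\partial\mathcal R(x_{t+1}). \tag{5}$$
The minimizers of (2) are the fixed points of this update.

A *sign* is an element $e\in\mathbb V$ whose singular values are all 0 or 1. Put $Q_ey=(I-ee^T)y(I-e^Te)$. Then $\operatorname{rank}(y-Q_ey)\le2\operatorname{rank}e$, and
$$\partial\mathcal R(e)=\{e+Q_ey:\|y\|_{\rm op}\le1\}.$$
For signs, write $e\preceq e'$ if $e'-e=Q_ee'$. In that case $\partial\mathcal R(e')\subseteq\partial\mathcal R(e)$.

We use three standard facts.

- The maps $S_\tau$ and $I-\Pi$, where $\Pi$ projects onto a closed convex set, are firmly nonexpansive: $\|Fy-Fy'\|^2\le\langle Fy-Fy',y-y'\rangle$.
- Weyl's inequality states that $\sigma_{i+j-1}(y+y')\le\sigma_i(y)+\sigma_j(y')$.
- If $\operatorname{rank}y\le6s$, then $\sum_{i\le6s}\sigma_i(Ey)^2\le\rho^2\|y\|^2$.

The norm $\mathcal R$ has a subgradient $z^\star$ at $x^\star$ with $\|z^\star\|\le\sqrt s$, and $\langle z_{t+1}-z^\star,h_{t+1}\rangle\ge0$. Pairing (5) with $h_{t+1}$ therefore gives
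$$\|h_{t+1}\|\le\rho\|h_t\|+\tau_t\sqrt s\qquad\text{if }x_t,x_{t+1}\text{ have rank at most }2s. \tag{6}$$

*Proof of Lemma 1.* Assume the two bounds at time $t$, and let $j$ singular values of $Eh_t$ exceed $\tau_t$. Then $\min(j,6s)\tau_t^2\le\rho^2q^{2t}\Delta_0^2$, so $j\le4s\rho^2/q^2\le s$. By Weyl's inequality, $\operatorname{rank}x_{t+1}\le s+j$. Now (6) gives $\|h_{t+1}\|\le q^{t+1}\Delta_0$.

For the last claim, take $q=1$, $x_0=x^\star$ and $\Delta_0=2\sqrt s\,\mu\lambda$. Firm nonexpansiveness gives $\|x_{t+2}-x_{t+1}\|\le\rho\|x_{t+1}-x_t\|$. The iterates therefore converge to a fixed point, which inherits their rank bound. ∎

## Appendix B: Proofs of Theorems 1–4

The number of measurements enters the lower bounds through one property.

**Definition 3.** The operator is *$(k,\theta)$-spread* if there is a sign $w$ of rank $2k$ such that
$$\operatorname{rank}B\le s,\quad\|B\|\le1.1\sqrt k,\quad\langle B,w\rangle\ge0.9k\quad\Longrightarrow\quad\sigma_s(EB)\ge\theta\sqrt{k/s}.$$

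For $k\le s$, taking $B\preceq w$ to be a sign of rank $k$ shows that necessarily $\theta\le\rho$.

**Lemma 2.** *(a) If $m\le N/16$ and $\rho\le1/100$, then $6s<n$, and the operator is $(k,\theta)$-spread for all $1\le k\le s$ with $\theta=\frac13\sqrt{sN/(nm)}$.*

*(b) In the setting of Theorem 2, with probability at least $1-3e^{-sL}$, we have $\rho\le C\sqrt{sL/m}$ and the operator is $(k,\theta)$-spread for all $1\le k\le s$ with $\theta=0.15\sqrt{sL/m}$.*

From now on let $6s<n$ and $1\le k\le s/20$. Choose bases in which $w=\operatorname{diag}(I_{2k},0)$, using a signed permutation of coordinates in the vector case. Then $Q=Q_w$ is the restriction to the trailing block. Define the compact convex set
$$\Omega=\{v\in\mathbb V:\ v=v^T=wvw,\ \text{all eigenvalues of }v\text{ lie in }[0,1],\ \operatorname{tr}v=k\}.$$
Every $v\in\Omega$ has $\|v\|\le\sqrt k$ and $\|v\|_*=\langle v,w\rangle=k$. Moreover,
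$$\operatorname{rank}f\le k\quad\Longrightarrow\quad\langle v,f\rangle=0\ \text{ for some }v\in\Omega. \tag{7}$$
Indeed, take the projector onto a $k$-dimensional subspace of the kernel of the leading block of $f$. In the vector case, choose a coordinate subspace.

Let $\mathcal E$ be the compact set of signs in the trailing block with rank between $s-2k$ and $s$. Call $e\in\mathcal E$ a *leading sign* of $M\in Q\mathbb V$ if $e=\sum_{j\le i}u_ju_j'^T$ for some $i$ and some ordered singular value decomposition $M=\sum_j\sigma_ju_ju_j'^T$ within that block. In the vector case, only decompositions along coordinates are allowed.

The next lemma turns one signal for each test direction into one signal for all of them.

**Lemma 3 (Equalization).** *Let $M:\Omega\to Q\mathbb V$ and $\phi:\mathcal E\to\mathbb V$ be continuous. Suppose that for all $v\in\Omega$:*

*(i) $\langle v,\phi(e)\rangle\ge a$ for every leading sign $e$ of $M(v)$;*

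*(ii) $|\langle v,\phi(e)-\phi(e')\rangle|\le b$ whenever $e,e'\in\mathcal E$, $e\preceq e'$ and $\operatorname{rank}e'=s$.*

*Then some $e\in\mathcal E$ of rank $s$ satisfies $\langle v,\phi(e)\rangle\ge a-b$ for all $v\in\Omega$.*

Both lemmas are proved in Appendix C.

**Proposition 1.** *Suppose the operator is $(k,\theta)$-spread, $100\rho\le q\le1$ and $k\le s\theta^2/(100q)^2$. Then some sign of rank at most $s$ forces excess $k$ at ratio $q$. If $q=1$, some such sign forces excess $k$ in (2).*

*Proof.* Suppose instead that every sign $e$ of rank at most $s$ admits a run with ratio $q$ whose iterates eventually have rank below $s+k$. Put $H=E/q$. This operator is self-adjoint, and its restricted singular value is at most $\epsilon=1/100$.

**Step 1: Pass to a limit profile.** Let $x^\star=e$ and $u_t=h_t/\tau_{t-1}$. By (5),
$$u_{t+1}=(\tau_{t-1}/\tau_t)Eu_t-z_{t+1}.$$
By (6) the sequence $u_t$ is bounded, so $x_t\to e$. All limit points of $u_t$ have rank at most $3s$.

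Suppose $(u_t,u_{t+1},z_{t+1})\to(u,u',z)$ along a subsequence. Then $u'=Hu-z$ and $z\in\partial\mathcal R(e)$. Monotonicity of $\partial\mathcal R$ gives $\langle z-z',u'\rangle\ge0$ for all $z'\in\partial\mathcal R(e)$. Thus $z=\Pi_e(Hu)$, where $\Pi_e$ is the projection onto $\partial\mathcal R(e)$, and
$$u'=\Psi_e(u):=(I-\Pi_e)(Hu).$$

By firm nonexpansiveness, $\Psi_e$ contracts distances by the factor $\epsilon$ whenever the two arguments and the two values have rank at most $3s$. Each limit point of $u_t$ is the image of a limit point. The set of limit points therefore has diameter zero. It consists of the unique fixed point $h(e)$ of $\Psi_e$ of rank at most $3s$.

Comparing with $\Psi_e(0)=-e$ gives $\|h(e)+e\|\le\epsilon\|h(e)\|$. Hence
$$(I-H)h(e)=-z(e),\qquad z(e)\in\partial\mathcal R(e),\qquad\|h(e)+e\|\le\sqrt s/50. \tag{8}$$

Let $i=\operatorname{rank}e$, and write $u_t$ in blocks, in bases where $e=\operatorname{diag}(I_i,0)$. For large $t$, with $\tau=\tau_{t-1}$, the Schur complement formula gives
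$$\operatorname{rank}x_t=i+\operatorname{rank}\big(u_{22}-\tau u_{21}(I+\tau u_{11})^{-1}u_{12}\big).$$
Letting $t\to\infty$, we obtain
$$\operatorname{rank}Q_eh(e)<s+k-\operatorname{rank}e. \tag{9}$$

The projection $\Pi_e(y)=e+Q_ey-S_1(Q_ey)$ is jointly continuous in $(e,y)$. Boundedness and uniqueness of the fixed point then show that $h(e)$ is continuous in $e$.

For the claim about (2), the contrary hypothesis gives, for each $e$, minimizers $\hat x$ of rank below $s+k$ along a sequence $\lambda\to0$. They are fixed points of (5), so $(\hat x-e)/(\mu\lambda)$ is bounded by (6). As above, each limit point is a fixed point of $\Psi_e$ with $q=1$, and it satisfies (8) and (9). The remaining steps apply to both claims.

**Step 2: Compare nested signals.** Let $e\preceq e'$ in $\mathcal E$ with $\operatorname{rank}e'=s$, and put $D=h(e)-h(e')$. The difference $z(e)-z(e')$ lies in the range of $Q_e$ and has operator norm at most 2. By (8),
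$$(1-\epsilon)\|D\|^2\le\langle D,(I-H)D\rangle\le2\|Q_eD\|_*.$$
By (9), $Q_eh(e)$ has rank at most $3k$. The block $Q_eh(e')$ arises from $Q_{e'}h(e')$ by adding at most $2k$ rows and $2k$ columns, so it has rank at most $5k$. Therefore $\|Q_eD\|_*\le\sqrt{8k}\,\|D\|$, and
$$\|h(e)-h(e')\|\le6\sqrt k. \tag{10}$$

**Step 3: Construct a dual test matrix.** Let $p=\lfloor s/4\rfloor$. Since $s\ge20$, we have $p\ge s/5$. For $v\in\Omega$ and $B$ of rank at most $s$, define
$$M=-QHB,\qquad\gamma=\frac1p\sum_{i=p+1}^{2p}\sigma_i(M),\qquad\mathcal T_v(B)=v+(I-Q)HB-S_\gamma(M).$$
Note that $\sigma_{2p}(M)\le\gamma\le\sigma_p(M)$. Thus $\mathcal T_v(B)$ has rank at most $4k+2p\le s$.

We claim that $\mathcal T_v$ is $6\epsilon$-Lipschitz. Take $B,B'$ with $\gamma\ge\gamma'$, and put $\delta=\epsilon\|B-B'\|$.

- The term $(I-Q)H(B-B')$ has rank at most $4k$, so its norm is at most $\delta$.
- Both $S_\gamma(M)$ and $S_\gamma(M')$ have rank at most $2p$. By firm nonexpansiveness, they differ by at most $\delta$.
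- The number $p\gamma$ is a difference of two Ky Fan norms, so $|\gamma-\gamma'|\le(\sqrt{2p}+\sqrt p)\delta/p$. Hence $\|S_\gamma(M')-S_{\gamma'}(M')\|\le\sqrt{2p}\,|\gamma-\gamma'|\le4\delta$.

This proves the claim. The set of matrices of rank at most $s$ is closed, so $\mathcal T_v$ has a unique fixed point $B=B(v)$ in it. This point depends continuously on $v$, and so does $M(v)=-QHB(v)$.

Since $\mathcal T_v(0)=v$, we have $\|B-v\|\le0.06\|B\|$. It follows that $\|B\|\le1.1\sqrt k$ and $\langle B,w\rangle\ge0.9k$. Weyl's inequality and Definition 3 now give
$$\gamma\ge\sigma_{2p}(QHB)\ge\sigma_{2p+4k}(HB)\ge\sigma_s(HB)\ge\frac\theta q\sqrt{\frac ks}\ge\frac{100k}s. \tag{11}$$

Write $\beta=S_\gamma(M)$ and $\zeta=M-\beta$. The fixed-point equation becomes
$$(I-H)B=v+\zeta,\qquad QB=-\beta,\qquad\|\zeta\|_{\rm op}\le\gamma. \tag{12}$$

**Step 4: Derive the contradiction.** Let $e$ be a leading sign of $M(v)$, and put $h=h(e)$ and $z=z(e)$. Since $H$ is self-adjoint, (8) and (12) give $\langle v+\zeta,h\rangle=-\langle B,z\rangle$. Equivalently,
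$$\langle v,h\rangle=\langle\zeta,e\rangle-\langle\zeta,h+e\rangle+\langle\beta,z\rangle-\langle(I-Q)B,z\rangle.$$
We estimate the four terms, using $\operatorname{rank}e\ge s-2k\ge2p$.

- The first $p$ singular values of $\zeta$ equal $\gamma$, so $\langle\zeta,e\rangle\ge p\gamma\ge\gamma s/5$.
- The matrix $h+e$ has rank at most $4s$, so (8) gives $|\langle\zeta,h+e\rangle|\le\gamma s/25$.
- The singular pairs of $\beta$ are among those of $e$, so $\langle\beta,z\rangle=\langle\beta,e\rangle\ge0$.
- Since $\|z\|_{\rm op}\le1$, we have $|\langle(I-Q)B,z\rangle|\le\sqrt{4k}\,\|B\|\le3k$.

With (11), these give $\langle v,h(e)\rangle\ge0.16\gamma s-3k\ge13k$.

Apply Lemma 3 with $\phi=h$ and $a=13k$. By (10) we may take $b=6k$. We obtain $e\in\mathcal E$ of rank $s$ with
$$\langle v,Q_eh(e)\rangle=\langle v,h(e)\rangle\ge7k\qquad\text{for all }v\in\Omega.$$
But $Q_eh(e)$ has rank below $k$ by (9). This contradicts (7). ∎

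**Proposition 2.** *Suppose the operator is $(k,\theta)$-spread with $\theta>0$, that $\rho\le\Lambda\theta$ with $\Lambda\ge1$, and that*
$$2500\Lambda^4\theta^2s\le k\le s/(1600\Lambda^4).$$
*Put $q_*=\theta\sqrt{s/k}$. There is a sign $x^\star$ of rank $s$ such that, for $x_0=0$ and any $\lambda_t\ge0$, we have $\|h_{t+1}\|\ge q_*\|h_t\|/14$ as long as $x_1,\dots,x_{t+1}$ have rank below $s+k$.*

*Proof.* **Step 1: Choose the signal.** Apply Lemma 3 with $M(v)=-QEv$ and $\phi(e)=-Ee$. For a leading sign $e$ of $M(v)$,
$$\langle v,\phi(e)\rangle=\langle M(v),e\rangle\ge(s-4k)\,\sigma_{s-4k}(QEv)\ge(s-4k)\,\sigma_s(Ev)\ge0.8\,q_*k.$$
Condition (ii) holds with $b=\sqrt2\rho k\le0.1\,q_*k$. We obtain $x^\star=e\in\mathcal E$ of rank $s$ with
$$\langle v,-Ee\rangle\ge q_*k/2\qquad\text{for all }v\in\Omega. \tag{13}$$

**Step 2: Bound the leading block of an iterate.** Suppose $x=\kappa e+g$ has rank below $s+k$, where $\kappa\ge1/2$. We claim that
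$$\langle v,x\rangle\le4\|g\|^2\qquad\text{for some }v\in\Omega. \tag{14}$$
Let $P=e^Te$, and let $P'$ project onto the top $s$ right singular vectors of $x$. Then $x(I-P')$ has rank below $k$, and its norm is at most $\|g\|$ by the Eckart–Young theorem. By (7), choose $v\in\Omega$ orthogonal to it.

The projectors $P$ and $P'$ have equal rank, and $Pw=0$. Thus
$$\|P'w\|\le\|P'(I-P)\|=\|P(I-P')\|=\|e(I-P')\|\le2\|g\|/\kappa\le4\|g\|.$$
Since $wx=wg$, we conclude that $\langle v,x\rangle\le\|wxP'w\|_*\le\|wg\|\,\|P'w\|\le4\|g\|^2$.

**Step 3: Induct on the iterations.** Put $\alpha_0=1$ and $\alpha_{t+1}=\min(\tau_t,1)$, and write $h_t=-\alpha_te+g_t$. We show by induction that
$$\|g_t\|\le\frac{\alpha_t\sqrt s}{4\Lambda},\qquad\alpha_{t+1}\ge\frac{q_*\alpha_t}8. \tag{15}$$
Note that $g_0=0$. Assume the first inequality at time $t$. By (13), for all $v\in\Omega$,
$$\langle v,Eh_t\rangle\ge\alpha_tq_*k/2-\rho\sqrt k\,\|g_t\|\ge\alpha_tq_*k/4.$$
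Since $g_{t+1}=S_{\tau_t}(e+Eh_t)-S_{\tau_t}(e)$, firm nonexpansiveness gives
$$\|g_{t+1}\|\le\rho\|h_t\|\le1.25\,\Lambda q_*\alpha_t\sqrt k.$$

The assumptions imply $q_*\le1/(50\Lambda^2)$. If $\tau_t>1/2$, the second inequality in (15) is immediate. Otherwise, take $v$ from (14) for $x=x_{t+1}$, and pair it with $e+Eh_t=x_{t+1}+\tau_tz_{t+1}$. Since $\langle v,e\rangle=0$,
$$\alpha_tq_*k/4\le4\|g_{t+1}\|^2+\tau_tk\le\alpha_tq_*k/8+\tau_tk.$$
This proves the second inequality. It follows that $\|g_{t+1}\|\le10\Lambda\alpha_{t+1}\sqrt k\le\alpha_{t+1}\sqrt s/(4\Lambda)$, which closes the induction.

Finally, (15) gives $\frac34\alpha_t\sqrt s\le\|h_t\|\le\frac54\alpha_t\sqrt s$. Hence $\|h_{t+1}\|\ge\frac3{40}q_*\|h_t\|\ge q_*\|h_t\|/14$. ∎

*Proof of Theorems 1 and 3.* Lemma 2(a) gives $\theta^2=s/(9m)$ for vectors and $\theta^2=rd/(9m)$ for matrices. The assumed bound on $k$ implies $k\le s\theta^2/(100q)^2$. Since $\theta\le\rho\le q/100$, it also implies $k\le s/20$. Proposition 1 applies. ∎

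*Proof of Theorems 2 and 4.* For Theorem 2, Lemma 2(b) gives $\theta\asymp\rho\asymp\sqrt{sL/m}$. Part (a) follows from Proposition 1, and part (b) from Proposition 2 with an absolute constant $\Lambda$.

For Theorem 4, Fact 1 and Lemma 2(a) give $\theta=\frac13\sqrt{rd/m}$ and $\rho\le CK^2\theta$. Apply Proposition 2 with $\Lambda=CK^2$. ∎

## Appendix C: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* (a) A nonzero element $x$ of $\ker A$ satisfies $Ex=x$, so its rank exceeds $6s$. Hence $6s<n$.

The rest is a trace argument in the spirit of the Welch bound. Let $P_A$ project onto the range of $A^T$. Choose a sign of rank $2k$ by applying independent random signed permutations to the rows and columns of $\operatorname{diag}(I_{2k},0)$. In the vector case, apply one random signed permutation to the coordinates. The $N$ entries of this sign are uncorrelated, each with variance $2k/N$. So some choice $w$ has $\|P_Aw\|^2\le2km/N$.

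Let $B$ be as in Definition 3, and put $u=B-EB=\mu A^TAB$. Then
$$\langle u,P_Aw\rangle=\langle u,w\rangle\ge0.9k-1.1\sqrt2\,\rho k\ge0.88k,$$
so $\|u\|\ge0.62\sqrt{kN/m}$. On the other hand, splitting off the top $s$ singular values of $EB$ and using $m\le N/16$ gives
$$\|u\|\le(1+\rho)\|B\|+\sqrt n\,\sigma_s(EB)\le0.28\sqrt{kN/m}+\sqrt n\,\sigma_s(EB).$$
Therefore $\sigma_s(EB)\ge\frac13\sqrt{kN/(nm)}$.

(b) By Fact 1, $\rho\le C\sqrt{sL/m}\le1/2$ with probability at least $1-2e^{-sL}$.

Fix an $s$-sparse unit vector $B'$. Given $AB'$, the entries of $EB'$ outside the support of $B'$ are i.i.d. $\mathcal N(0,\|AB'\|^2/m^2)$. Suppose $\|AB'\|^2\ge m/2$. If $n/s$ is large enough, each such entry exceeds $\frac12\sqrt{L/m}$ in modulus with probability at least $\sqrt{s/n}$. By the Chernoff bound, at least $2s$ entries do so, except with probability $e^{-\sqrt{ns}/16}$.

Take an $\eta$-net of the unit sphere on each support of size $s$, where $\eta$ is a small absolute constant. The union has at most $e^{CsL}$ points. For $n/s$ large, a union bound over it costs at most $e^{-sL}$. The condition $\|AB'\|^2\ge m/2$ holds at all net points when $\rho\le1/2$.

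For any $s$-sparse unit vector $B$, let $B'$ be its net point. Weyl's inequality gives
$$\sigma_s(EB)\ge\sigma_{2s-1}(EB')-\eta\rho/\sqrt s\ge\tfrac14\sqrt{L/m}.$$
Every $B$ in Definition 3 has $\|B\|\ge0.9k/\sqrt{2k}\ge0.6\sqrt k$, and the claim follows for any $w$. ∎

*Proof of Lemma 3.* **Step 1: Remove long ties.** We use the von Neumann–Wigner dimension count. Put $j=2k+2$ and $n'=n-2k$. Let $Z\subset Q\mathbb V$ be the semialgebraic set of trailing blocks that have $j$ equal singular values.

In the vector case, $Z$ has codimension at least $j-1$, while $\dim\Omega<2k$.

In the matrix case, parametrize $Z$ by two orthogonal $n'\times n'$ matrices and $n'-j+1$ singular values. Every fiber contains a copy of $O(j)$. So $Z$ has codimension at least $j(j+1)/2-1$, while $\dim\Omega<2k(2k+1)/2$.

In both cases the codimension of $Z$ exceeds $\dim\Omega$. Approximate $M$ uniformly by a polynomial map $M_1:\Omega\to Q\mathbb V$. The semialgebraic set $Z-M_1(\Omega)$ has empty interior in $Q\mathbb V$. Hence an arbitrarily small translate $M'$ of $M_1$ avoids $Z$. In particular,
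$$\sigma_{s-2k}(M'(v))>\sigma_{s+1}(M'(v))\qquad\text{for all }v\in\Omega.$$

The relation of being a leading sign is closed, by compactness of the singular vectors. Given $\eta>0$, compactness of $\Omega\times\mathcal E$ therefore shows that (i) holds for $M'$ with $a-\eta$ in place of $a$, once $M'$ is close enough to $M$.

**Step 2: Apply Brouwer's theorem.** Write $\sigma_i=\sigma_i(M'(v))$. Where $\sigma_i>\sigma_{i+1}$, the leading sign $e_i(v)$ of rank $i$ is unique and continuous. Define
$$\bar\phi(v)=\sum_{i=s-2k}^{s}\frac{\sigma_i-\sigma_{i+1}}{\sigma_{s-2k}-\sigma_{s+1}}\ \phi(e_i(v)).$$
This is a convex combination. It is continuous in $v$, because $\phi$ is bounded and each weight vanishes where the corresponding gap closes. By (i), $\langle v,\bar\phi(v)\rangle\ge a-\eta$.

Let $\Pi_\Omega$ be the projection onto $\Omega$. By Brouwer's theorem, the map $v\mapsto\Pi_\Omega(v-\bar\phi(v))$ has a fixed point $v_0$. The optimality condition for the projection gives
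$$\langle v,\bar\phi(v_0)\rangle\ge\langle v_0,\bar\phi(v_0)\rangle\ge a-\eta\qquad\text{for all }v\in\Omega.$$

Let $e$ be a leading sign of $M'(v_0)$ of rank $s$. Every $e_i(v_0)$ with positive weight satisfies $e_i(v_0)\preceq e$. By (ii), $\langle v,\phi(e)\rangle\ge a-b-\eta$ for all $v\in\Omega$. Let $\eta\to0$ and pass to a convergent subsequence of these signs. ∎
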